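# How Much Variance Do Marginal Policy Gradients Remove? Dimension-Free Guarantees for Algebraic Action Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous control agent often samples $a\in\mathbb R^d$ from a Gaussian policy and executes a transformed action $T(a)$. Eisenach et al. (2019) proved that the marginal policy gradient, which uses the score of $T(a)$, never has more variance than the standard estimator. Their theorem does not bound the size of the saving. We prove a multiplicative guarantee for the gradient of the policy mean, valid for all piecewise polynomial transformations followed by arbitrary post-processing. If $T$ depends on $k$ polynomials of degree $D$, then for an isotropic policy and unit weights at most a fraction $O(kD/d)$ of the variance remains, whatever the coefficients. The dependence on $k$ and $d$ is optimal. For a single polynomial we also find the optimal dependence on the degree: the worst-case fraction has order $\min\{1,D^{2/3}/d\}$. For the angular policy gradient we obtain the exact range of the fraction, which is $(1/2,\pi/4]$ in the plane.

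## 1 Introduction

Policy gradient methods for continuous control usually explore with Gaussian noise, and the sample is rarely what reaches the environment. Torques are clipped, headings are normalized, and redundant commands are mixed into a few physical controls. The standard estimator is charged for the noise in all $d$ sampled coordinates, including noise that the transformation $T$ erases.

The *marginal policy gradient* (MPG) of Eisenach et al. (2019) avoids this charge. Their main theorem expresses the variance saved as an expected conditional Fisher information, and so shows that it is nonnegative. It leaves open whether the saving is negligible or nearly total. Counting dimensions cannot decide this. A linear map onto $\mathbb R$ retains one of the $d$ units of Fisher information about a Gaussian mean, while a Borel bijection onto $\mathbb R$ retains all of them.

In this paper we show that algebraic complexity decides it. Theorem 4.3 replaces nonnegativity by an explicit fraction of the variance. The fraction is positive once $T$ loses a dimension, for nondegenerate parametrizations and finite complexity. It tends to one when $d$ is large compared with that complexity. The constants do not depend on the coefficients of $T$, and no lower bound on its Jacobian is assumed.

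We also study sharpness. Theorem 4.4 gives matching lower bounds in $k$ and $d$, and identifies $2/3$ as the exact exponent of the degree for scalar controls. Proposition 3.1 gives the best constants for the angular policy gradient.

### 1.1 Related Work

**Marginalized Estimators.** Fujita and Maeda (2018) prove variance reduction for clipped actions and characterize equality. Eisenach et al. (2019) treat general $T$. Rowland et al. (2020) and Saito and Joachims (2022) apply the same conditioning principle to importance weights. These works compare variances or give identities for their difference. We know of no earlier uniform lower bound on the saving for nonlinear polynomial transformations.

**Fisher Information After Compression.** The closest quantitative result is due to Barnes et al. (2020): a $B$-bit function of a standard Gaussian sample retains Fisher information of trace $O(B)$ about the mean. This says nothing about real-valued outputs. For linear maps the retained fraction $k/d$ is elementary; see Sao (2026), and Swaminathan and Hazra (2026) for that factor in policy gradients. Up to constants, these are the cases $k=0$ and $D=1$ of Theorem 4.3. The matrix whose trace we bound also governs sliced inverse regression (Huang et al., 2023).

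**Fibers of Polynomial Maps.** Variance is saved when typical fibers of $T$ are large. The waist theorem (Gromov, 2003) provides one large fiber, but typical fibers of a continuous map can be small (Alpert and Guth, 2015). Complex fibers cannot be small, by Lelong's inequality and its Gaussian forms (Klartag, 2018). We use them to control real fibers through a volume estimate in the spirit of quantitative Sard theory (Yomdin and Comte, 2004). Kosov and Zhukova (2026) study a different dimension-free question, the regularity of polynomial images. Our dimension reduction uses a substitution from Ghazi et al. (2018), and our scalar bound uses the great-circle argument of Kane (2011).

## 2 Preliminaries

**Notation and Setup.** The state $s$ is drawn from the normalized discounted occupancy measure $\rho$. The agent samples
$$a=m_\theta(s)+\Sigma(s)^{1/2}z,\qquad z\sim\mathcal N(0,I_d),$$
where $\Sigma(s)$ is positive definite and does not depend on $\theta$. The environment sees only $b=T(a)$. The weight $q(s,b)$ is any bounded measurable function, such as an action value or an advantage.

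We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The variance of a vector is the trace of its covariance. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**The Two Estimators.** Put $M(s)=(\partial m_\theta/\partial\theta)^\top\Sigma^{-1/2}$, and assume $\mathbb E_\rho\|M\|_F^2<\infty$. The score of $a$ is $Mz$. A likelihood ratio for $b$ is the conditional expectation of the likelihood ratio for $a$. The conditional law of $z$ almost surely has all exponential moments, so we may differentiate under this expectation. The score of $b$ is therefore $Mh$, where $h=\mathbb E[z\mid s,b]$. The standard and marginal estimators are
$$g_1=qMz,\qquad g_2=qMh,$$
and they have the same mean. Let $\mathcal I_i(s)=\mathbb E[|g_i|^2\mid s]$ be their total scaled Fisher informations. In this notation, the main theorem of Eisenach et al. (2019) reads
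$$\operatorname{Var}(g_1)-\operatorname{Var}(g_2)=\mathbb E_\rho[\mathcal I_1-\mathcal I_2]=\mathbb E\big[q^2|M(z-h)|^2\big]\ge0.\tag{1}$$

## 3 Angular Actions

We begin with directional control, where symmetry allows exact constants. Let $\chi_d$ be the norm of a standard Gaussian vector in $\mathbb R^d$.

**Proposition 3.1.** *Let $d\ge2$, $a\sim\mathcal N(\theta,\sigma^2I_d)$, $T(a)=a/|a|$ and $q\equiv1$. Then*
$$1-\frac1d<\frac{\operatorname{Var}(g_2)}{\operatorname{Var}(g_1)}\le\frac{(\mathbb E\chi_d)^2}{d}.$$
*The upper bound is attained at $\theta=0$. The lower bound is the limit as $|\theta|/\sigma\to\infty$.*

The proof is in Appendix B.6. For $d=2$ the range is $(1/2,\pi/4]$. This is consistent with the ratio of about one half that Eisenach et al. (2019) measured at small $\sigma$, although their weights are not constant.

## 4 Algebraic Action Maps

### 4.1 Setup and Complexity Measures

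In general the fibers of $T$ are curved, singular and disconnected, and there is no formula for $h$. We use only the following structure.

**Definition 4.1 (Algebraic Representation).** A *representation of $T$ of degree $D\ge1$* consists of a countable Borel partition $\{A_j\}$ of $\mathbb R^d$, polynomial maps $P_j:\mathbb R^d\to\mathbb R^{k_j}$ of degree at most $D$ with $0\le k_j\le d$, and measurable maps $\Phi_j$, such that $T=\Phi_j\circ P_j$ on $A_j$.

Neither the pieces $A_j$ nor the maps $\Phi_j$ need any further regularity.

**Definition 4.2 (Complexity).** Fix a representation and a state with $\mathcal I_1(s)>0$. Let $\pi$ be the law of $a$ at this state, and let $\nu$ be the probability measure proportional to $q^2\,d\pi$. Set
$$k=\sum_j\nu(A_j)k_j,\qquad H=-\sum_j\nu(A_j)\log\nu(A_j),\qquad K=\mathrm{KL}(\nu\|\pi),$$
$$\ell=1+(D-1)\max_jk_j,\qquad \Lambda=1+kD+\ell\,(H+K).$$

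Thus $k$ is the mean number of real outputs, and $H$ is at most the logarithm of the number of pieces. The term $K$ vanishes when $|q|$ is constant, and always $K\le\log(\|q\|_\infty^2/\mathbb E[q^2\mid s])$.

The parametrization enters through
$$d_{\rm eff}=\frac{\|M\|_F^2}{\|M\|^2},\qquad\kappa=\frac{\lambda_{\max}(M^\top M)}{\lambda_{\min}(M^\top M)}.$$
For the policy $\mathcal N(\theta,\sigma^2I_d)$ we have $d_{\rm eff}=d$ and $\kappa=1$.

### 4.2 Variance Reduction Guarantee

**Theorem 4.3.** *There is an absolute constant $C$ such that, for every representation of $T$ and every state with $\mathcal I_1(s)>0$, we have $\mathcal I_2(s)\le\beta(s)\,\mathcal I_1(s)$, where*
$$\beta(s)=\min\left\{\frac{C\Lambda}{d_{\rm eff}},\;\;1-\frac1\kappa\Big(1-\frac kd\Big)\exp\Big(-\frac{C\Lambda}{d-k}\Big)\right\}.$$
*Consequently,*
$$\operatorname{Var}(g_1)-\operatorname{Var}(g_2)\ge\mathbb E_\rho\big[(1-\beta)\,\mathcal I_1\big],\qquad \operatorname{Var}(g_2)\le\big(\sup_s\beta(s)\big)\operatorname{Var}(g_1).$$

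The second entry of the minimum is read as $1$ if $k=d$, $\kappa=\infty$ or $\Lambda=\infty$. We put $\beta=0$ where $\mathcal I_1=0$. Since $\beta\le1$, the theorem contains the inequality in (1). Its first entry shows that almost all variance disappears when $\Lambda\ll d_{\rm eff}$. Its second gives a positive saving even when only one dimension is lost. The proof is in Appendix B.3.

To measure sharpness, take one state, the policy $\mathcal N(\theta,I_d)$ and $q\equiv1$. For $1\le k\le d$, let $\beta^*(d,k,D)$ be the supremum of $\operatorname{Var}(g_2)/\operatorname{Var}(g_1)=\mathbb E|h|^2/d$ over polynomial maps $T:\mathbb R^d\to\mathbb R^k$ of degree at most $D$.

**Theorem 4.4.**

1. *For all $1\le k\le d$ and $D\ge1$,*
$$c\min\{1,kD^{2/3}/d\}\le\beta^*(d,k,D)\le C\min\{1,kD/d\}.$$
2. *In the general setting of Section 2, suppose that $T$ is a measurable function of one polynomial of degree at most $D$. Then $\mathcal I_2(s)\le CD^{2/3}\|q\|_\infty^2\|M(s)\|^2$. In particular,*
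$$c\min\{1,D^{2/3}/d\}\le\beta^*(d,1,D)\le C\min\{1,D^{2/3}/d\}.$$

Appendices B.4 and B.5 contain the proof.

### 4.3 Examples

**Clipped or Angular Actions After a Polynomial Layer.** Let $P:\mathbb R^d\to\mathbb R^k$ have degree at most $D$, with $1\le k\le d$. The environment might execute $\operatorname{clip}(P(a))$ or $P(a)/|P(a)|$. One piece suffices, so $H=0$ and $\Lambda\le2kD(1+K)$. Theorem 4.3 gives the following.

**Corollary 4.5.** *If $T$ is a measurable function of $P$, and $K\le K_0$ and $d_{\rm eff}\ge d_0$ at every state, then*
$$\operatorname{Var}(g_2)\le \frac{CkD(1+K_0)}{d_0}\operatorname{Var}(g_1).$$

**Piecewise Affine Actions.** For coordinatewise clipping, take the saturation patterns as pieces and the unsaturated coordinates as $P_j$. Then $D=1$ and $\Lambda=1+k+H+K$, for any covariance $\Sigma$. The same expression applies to projection onto a polyhedron, with one piece for each face. It also applies to a ReLU decoder, with one piece for each activation pattern.

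**Parametrized Action Spaces.** Suppose a measurable rule applied to $a$ selects one of $N$ discrete actions, each with at most $k_0$ parameters that are affine in $a$. Then $\Lambda\le1+k_0+\log N+K$.

## 5 Discussion

Simple examples with $a\sim\mathcal N(0,I_d)$ and $q\equiv1$ explain the form of Theorem 4.3.

- Revealing $n$ signs gives $H=n\log2$ and $\mathbb E|h|^2=2n/\pi$. The term $H$ is therefore needed.
- Keeping $k$ coordinates and rounding the others to a mesh $\delta\le1$ gives $H=(d-k)(\log(1/\delta)+O(1))$. The fraction saved is at most $(1-k/d)\delta^2$, so the exponential is needed.
- If a common standard deviation is also a parameter, then $T(a)=|a|^2$ retains $2d$ of the $3d$ units of information. The dimension-free bound is thus false for covariance parameters. It still applies to the block of the gradient belonging to the mean.

Some questions remain. For $k\ge2$ we only place the exponent of $D$ between $2/3$ and $1$. We do not know whether the factor $\ell$ in front of $H+K$ is necessary. We have not optimized $C$, so Theorem 4.3 describes scaling and is not a numerical prediction in low dimension. Finally, we do not address the cost of computing $h$.

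## References

- H. Alpert and L. Guth. A family of maps with many small fibers. *J. Topol. Anal.*, 2015.
- L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- C. Eisenach, H. Yang, J. Liu and H. Liu. Marginal policy gradients: a unified family of estimators for bounded action spaces with applications. *ICLR*, 2019. arXiv:1806.05134.
- Y. Fujita and S. Maeda. Clipped action policy gradient. *ICML*, 2018.
- B. Ghazi, P. Kamath and P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. *CCC*, 2018.
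- M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.
- D. Huang, S. Tian and Q. Lin. On the structural dimension of sliced inverse regression. arXiv:2305.04340, 2023.
- G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. *J. Differential Geom.*, 1990.
- D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.
- B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.*, 2018.
- E. Kosov and A. Zhukova. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516, 2026.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- M. Rowland et al. Conditional importance sampling for off-policy learning. *AISTATS*, 2020.
- Y. Saito and T. Joachims. Off-policy evaluation for large action spaces via embeddings. *ICML*, 2022.
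- P. Sao. Exact limits of random projections for preserving geometry. arXiv:2609.02155, 2026.
- S. K. Swaminathan and A. Hazra. SPAARS: safer RL policy alignment through abstract exploration and refined exploitation of action space. arXiv:2603.09378, 2026.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.

## A Additional Preliminaries

### A.1 Probabilistic Inequalities

Let $x,x'$ be independent standard Gaussian vectors in $\mathbb R^n$. Since $\mathbb Ee^{|x|^2/4}\le e^{n/2}$,
$$\mathbb P(|x|^2>2n+4u)\le e^{-u}.\tag{2}$$

**Proposition A.1 (Carbery and Wright, 2001, Theorem 8).** *For a nonzero real polynomial $p$ of degree at most $m$ and $\varepsilon>0$,*
$$\mathbb P\big(|p(x)|^{1/m}\le\varepsilon\,\mathbb E|p(x)|^{1/m}\big)\le C\varepsilon.$$

**Proposition A.2 (Hypercontractivity; Nelson, 1973).** *For a Borel set $A$ and $0\le\tau\le\pi/2$,*
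$$\mathbb P(x\in A,\ x\cos\tau+x'\sin\tau\in A)\le\mathbb P(x\in A)^{2/(1+\cos\tau)}.$$

We also use the Donsker–Varadhan inequality $\mathbb E_\nu X\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^X$. Suppose that $A,B>0$ and $\pi(X>A+Bu)\le Ce^{-u}$ for all $u\ge0$. Then $\mathbb E_\pi e^{(X-A)_+/(2B)}\le1+C$, and hence
$$\mathbb E_\nu X_+\le A+2B\big(\mathrm{KL}(\nu\|\pi)+\log(1+C)\big).\tag{3}$$

### A.2 Volumes of Algebraic Sets

Integrals over submanifolds are taken with respect to their Hausdorff measure. Besides the area and coarea formulas, we use three classical facts.

- The common zero set of $r$ complex polynomials of degree at most $D$ has at most $D^r$ irreducible components (Bézout).
- The critical values of a polynomial map $\mathbb C^n\to\mathbb C^r$ lie in a proper algebraic subset. Almost every $y\in\mathbb R^r$ is therefore a regular value.
- Complex submanifolds of $\mathbb C^n$ are minimal.

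The next lemma is a standard Crofton-type bound.

**Lemma A.3.** *Let $V\subset\mathbb R^N$ be the set where $r<N$ real polynomials of degree at most $D$ vanish and have independent gradients. For every nonincreasing $g\ge0$ and every $x_0$,*
$$\int_Vg(|x-x_0|)\le2^ND^r\int_{\mathbb R^{N-r}}g(|w|)\,dw.$$

*Proof.* Let $J_I$ be the Jacobian on $V$ of the projection onto a set $I$ of $N-r$ coordinates. Cauchy–Binet gives $\sum_IJ_I^2=1$, so $\sum_IJ_I\ge1$. The points with $J_I>0$ above a given point are nondegenerate solutions of $r$ equations in $r$ unknowns, so there are at most $D^r$ of them. Projections decrease distances. Apply the area formula to each of the at most $2^N$ projections. ∎

## B Theory

The proof of Theorem 4.3 has two ingredients. Appendix B.1 shows that fewer than $n$ polynomials cannot locate a Gaussian vector in $\mathbb R^n$ accurately. Appendix B.2 shows that a large conditional mean, in any dimension, would allow such a reconstruction in a small dimension.

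### B.1 A Reconstruction Bound

Let $Z\in\mathbb C^n$ have independent standard Gaussian real and imaginary parts. We need a weighted form of Lelong's inequality. Its proof adapts the heat kernel monotonicity argument of Huisken (1990).

**Lemma B.1.** *Let $V\subset\mathbb C^n$ be a fiber of a polynomial map over a regular value, of real dimension $m>0$, and let $x_0\in V$. Let $\varphi\ge0$ be smooth and plurisubharmonic, with all derivatives of polynomial growth. Then*
$$(2\pi)^{-m/2}\int_Ve^{-\varphi(x)-|x-x_0|^2/2}\ge\exp\big(-\mathbb E\varphi(x_0+Z)\big).$$

*Proof.* For $0<t\le1$ put
$$U_t(x)=\mathbb E\varphi(x+\sqrt{1-t}\,Z),\qquad w_t=e^{-U_t},\qquad p_t(x)=(2\pi t)^{-m/2}e^{-|x-x_0|^2/(2t)}.$$
Since $V$ is minimal, $\Delta_V$ is the trace of the ambient Hessian over the tangent space. The function $U_t$ is plurisubharmonic and the normal space is complex, so $\Delta_VU_t\le\Delta U_t=-2\partial_tU_t$. Hence
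$$(\partial_t+\tfrac12\Delta_V)w_t=w_t\big(\tfrac12|\nabla_VU_t|^2-\partial_tU_t-\tfrac12\Delta_VU_t\big)\ge0.$$
Writing $\perp$ for the normal component, direct differentiation gives
$$(\partial_t-\tfrac12\Delta_V)p_t=p_t\,|(x-x_0)^\perp|^2/(2t^2)\ge0.$$
The set $V$ is closed and has polynomial volume growth by Lemma A.3, so we may integrate by parts. It follows that $\int_Vw_tp_t$ is nondecreasing in $t$. Its limit as $t\downarrow0$ is the right side of the claim, and its value at $t=1$ is the left side. ∎

**Theorem B.2 (Reconstruction).** *Let $0\le k<n$, let $P:\mathbb R^n\to\mathbb R^k$ be polynomial of degree at most $D$, and put $\ell=1+k(D-1)$. For $x\sim\mathcal N(0,I_n)$, every measurable $f:\mathbb R^k\to\mathbb R^n$ and every $u\ge0$,*
$$\mathbb P\left(|x-f(P(x))|\le\sqrt n\,\exp\Big(-\frac{C(n+kD+\ell u)}{n-k}\Big)\right)\le Ce^{-u}.$$

*Proof.* For $m\le n$, a ball of radius $\delta\sqrt n$ in $\mathbb R^m$ has volume at most $C^n\delta^m$. This settles the case of constant $P$.

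Otherwise, let $r\ge1$ be the maximal rank of $dP$. Choose $r$ components, forming a map $Q$, whose vector $W$ of $r\times r$ Jacobian minors is not identically zero. The degree of $W$ is at most $\ell$.

Extend these polynomials to $\mathbb C^n$. For a regular value $y$, the complex fiber $V_y=Q^{-1}(y)$ is smooth and has at most $D^r$ connected components. On it $\ker dP=\ker dQ$, so $P$ is constant on each component.

Set
$$\varepsilon=e^{-u},\qquad\lambda=\big(\mathbb E|W(x)|^{1/\ell}\big)^\ell,\qquad\varphi=\tfrac12\log(1+|W|^2/\lambda^2).$$
Then $\varphi$ satisfies the hypotheses of Lemma B.1, and $|W|e^{-\varphi}\le\lambda$.

*Step 1: a typical set.* Let $x'$ be an independent copy of $x$. The map
$$\zeta\mapsto\zeta^\ell\,W\Big(\frac{\zeta+\zeta^{-1}}2\,x+\frac{\zeta-\zeta^{-1}}{2i}\,x'\Big)$$
is polynomial, so the $1/\ell$-th power of its norm is subharmonic. At each point of the unit circle, its norm has the law of $|W(x)|$. Apply the Poisson inequality at $\zeta=\sqrt2-1$ and take expectations:
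$$\mathbb E|W(\sqrt2x+ix')|^{1/\ell}\le(1+\sqrt2)\lambda^{1/\ell}\le3\lambda^{1/\ell}.$$
The vector $\sqrt2x+ix'$ has the law of $x+Z$, with $Z$ independent of $x$. Moreover, $\varphi\le\ell\log(1+(|W|/\lambda)^{1/\ell})$. The inequalities of Jensen and Markov now give $\mathbb E_Z\varphi(x+Z)\le\ell\log(4/\varepsilon)$ with probability at least $1-\varepsilon$.

Combine this with (2), and with Proposition A.1 for $p=|W|^2$ and $m=2\ell$. The compact set
$$\mathcal G=\{x\in\mathbb R^n:\ |x|^2\le2n+4u,\ \ |W(x)|\ge\varepsilon^\ell\lambda,\ \ \mathbb E_Z\varphi(x+Z)\le\ell\log(4/\varepsilon)\}$$
has probability at least $1-C\varepsilon$.

*Step 2: the image of $\mathcal G$ is small.* Let $y=Q(x_0)$ be a regular value with $x_0\in\mathcal G$. Lemma B.1 and the inequality $|x-x_0|^2\ge|x|^2/2-|x_0|^2$ give
$$\int_{V_y}e^{-\varphi-|x|^2/4}\ge e^{-n-2u}(\varepsilon/4)^\ell.\tag{4}$$
Consider the real manifold $\mathcal V=\{x\in\mathbb C^n:\operatorname{Im}Q(x)=0,\ W(x)\ne0\}$, of dimension $2n-r$. We claim that the Jacobian of $Q:\mathcal V\to\mathbb R^r$ is at most $|W|$.

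Let $B$ be the inverse of the restriction of $dQ$ to $(\ker dQ)^\perp$. The tangent space of $\mathcal V$ is $\ker dQ\oplus B\mathbb R^r$, so the Jacobian equals $(\det\operatorname{Re}B^*B)^{-1/2}$. The matrix $\operatorname{Re}B^*B$ is the average of $B^*B$ and its conjugate. Concavity of $\log\det$ gives $\det\operatorname{Re}B^*B\ge\det B^*B=|W|^{-2}$, proving the claim.

Integrate (4) over $y\in Q(\mathcal G)$. The coarea formula and Lemma A.3 yield
$$\operatorname{vol}_rQ(\mathcal G)\le e^{n+2u}(4/\varepsilon)^\ell\int_{\mathcal V}|W|e^{-\varphi-|x|^2/4}\le C^nD^re^{2u}(4/\varepsilon)^\ell\lambda.\tag{5}$$

*Step 3: real fibers.* Fix $0<\delta\le1$ and let $E=\{x:|x-f(P(x))|\le\delta\sqrt n\}$. For a regular value $y$, the set $E\cap V_y$ is covered by $D^r$ balls of radius $\delta\sqrt n$. By Lemma A.3, its $(n-r)$-dimensional volume is at most $C^nD^{2r}\delta^{n-r}$.

The Jacobian of $Q$ on $\mathbb R^n$ is $|W|$, and the Gaussian density is at most one. The coarea formula and (5) therefore give
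$$\mathbb P(E\cap\mathcal G)\le\frac{\operatorname{vol}_rQ(\mathcal G)}{\varepsilon^\ell\lambda}\,C^nD^{2r}\delta^{n-r}\le e^{C(n+kD+\ell u)}\delta^{n-k}.$$
Choose $\delta$ so that the right side equals $e^{-u}$, and add $\mathbb P(\mathcal G^c)$. ∎

### B.2 Removing the Dimension

**Theorem B.3.** *Let $P:\mathbb R^d\to\mathbb R^k$ be polynomial of degree at most $D$, and put $\ell=1+k(D-1)$. Let $v:\mathbb R^k\to\mathbb R^d$ be measurable with $|v|\le1$. For $z\sim\mathcal N(0,I_d)$ and all $u\ge0$,*
$$\mathbb P\Big(\langle v(P(z)),z\rangle_+^2>C\big(kD+\ell(1+u)\big)\Big)\le Ce^{-u}.$$

*Proof.* If $D=1$ or $k=0$, then $P(z)$ is a function of $\Pi z$ for an orthogonal projection $\Pi$ of rank at most $k$. We have $\langle v,z\rangle\le|\Pi z|+\langle v,z-\Pi z\rangle$. The first term is controlled by (2). Given $\Pi z$, the second is a centered Gaussian of variance at most one. This proves the claim in these cases.

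Now let $D\ge2$ and $k\ge1$, so that $kD\le2\ell$. Put $n=\lceil6kD(1+u)\rceil$. Take $x\sim\mathcal N(0,I_n)$ and an independent $d\times n$ matrix $G$ of independent standard Gaussians. Following Ghazi et al. (2018), set $e=x/|x|$ and $z=Ge$. Given $x$, the vector $z$ is standard Gaussian and independent of $G(I-ee^\top)$.

Decompose $P$ into homogeneous parts $P^{(i)}$. Separating even and odd values of $D-i$ gives
$$|x|^DP(z)=\sum_{i=0}^D|x|^{D-i}P^{(i)}(Gx)=A_G(x)+|x|B_G(x),$$
where $A_G$ and $B_G$ are polynomial maps of degree at most $D$. Thus $Q_G(x)=(A_G(x),B_G(x),|x|^2)$ has degree at most $D$, has $2k+1\le n/2$ components, and determines $V=v(P(z))$.

For fixed $G$, the vector
$$\hat x=|x|\,\frac{G^\top V}{|G^\top V|},$$
taken to be zero if $G^\top V=0$, is a measurable function of $Q_G(x)$. By the choice of $n$, the exponent in Theorem B.2 for $Q_G$ is bounded by an absolute constant. Averaging over $G$, we obtain an absolute $c_0>0$ with
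$$\mathbb P(|x-\hat x|\le c_0\sqrt n)\le Ce^{-u}.\tag{6}$$

On the other hand, $G^\top V=\langle V,z\rangle e+\xi$, where $\xi\sim\mathcal N(0,|V|^2(I-ee^\top))$ given $(x,z)$. By (2), both $|\xi|$ and $|x|$ are at most $2\sqrt n$ outside an event of probability $2e^{-n/2}\le2e^{-u}$. Off that event, $\langle V,z\rangle\ge8\sqrt n/c_0$ implies
$$|x-\hat x|\le|x|\,\frac{2|\xi|}{\langle V,z\rangle}\le c_0\sqrt n.$$
The result follows from (6) and $n\le C\ell(1+u)$. ∎

### B.3 Proof of Theorem 4.3

Fix the state and assume $\Lambda<\infty$. Affine changes of variable preserve degrees, so we regard the partition, the polynomials and the measures as defined in terms of $z$. For pieces with $\nu(A_j)>0$, let
$$\nu_j=\nu(\cdot\mid A_j),\qquad\Lambda_j=1+k_jD+\ell\,\mathrm{KL}(\nu_j\|\pi).$$
Since $\sum_j\nu(A_j)\mathrm{KL}(\nu_j\|\pi)=K+H$, we have $\sum_j\nu(A_j)\Lambda_j=\Lambda$. The density of $\nu$ is a function of $b$, so $h=\mathbb E_\nu[z\mid b]$.

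*First entry of the minimum.* Put $v=h/|h|$, with $v=0$ where $h=0$. On $A_j$ this is a measurable function of $P_j(z)$. Theorem B.3 and (3) give $\mathbb E_{\nu_j}\langle v,z\rangle_+^2\le C\Lambda_j$. Since $|h|=\mathbb E_\nu[\langle v,z\rangle\mid b]$, Jensen's inequality yields
$$\mathbb E_\nu|h|^2\le C\Lambda.\tag{7}$$
If $s_i$ are the singular values of $M$, then
$$\mathbb E_\pi\exp\Big(-\frac{|Mz|^2}{2\|M\|^2}\Big)=\prod_i\Big(1+\frac{s_i^2}{\|M\|^2}\Big)^{-1/2}\le e^{-d_{\rm eff}/4}.$$
By Donsker–Varadhan, $\mathbb E_\nu|Mz|^2\ge\|M\|^2(d_{\rm eff}/2-2K)$. As $K\le\Lambda$, when $\Lambda\le d_{\rm eff}/8$ we conclude from (7) that
$$\frac{\mathcal I_2}{\mathcal I_1}=\frac{\mathbb E_\nu|Mh|^2}{\mathbb E_\nu|Mz|^2}\le\frac{C_1\Lambda}{d_{\rm eff}}\tag{8}$$
for an absolute $C_1\ge8$. For larger $\Lambda$, (8) holds because the ratio is at most one.

*Second entry of the minimum.* Assume $k<d$, and write
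$$S=\mathbb E_\nu|z|^2,\qquad L=\mathbb E_\nu|z-h|^2,\qquad t=\frac{\Lambda}{d-k}.$$
We have $1-\mathcal I_2/\mathcal I_1=\mathbb E_\nu|M(z-h)|^2/\mathbb E_\nu|Mz|^2\ge L/(\kappa S)$. It therefore suffices to prove
$$L/S\ge(1-k/d)e^{-Ct}.\tag{9}$$
If $C_1t\le1/2$, then (8) with $M=I_d$ gives $L/S\ge1-C_1t\ge e^{-2C_1t}$.

Suppose that $C_1t>1/2$. Put $X=\log_+(\sqrt d/|z-h|)$, and let $\omega=d-k_j$ on $A_j$. On each piece with $k_j<d$, Theorem B.2 and (3) give $\mathbb E_{\nu_j}[\omega X]\le C(d+\Lambda_j)$. With the convention $0\cdot\infty=0$, it follows that $\mathbb E_\nu[\omega X]\le C(d+\Lambda)$.

Now $|z-h|^2\ge\omega e^{-2X}$ and $\mathbb E_\nu\omega=d-k$. Also $d/(d-k)\le1+t$, because $k\le\Lambda$. Jensen's inequality with weights $\omega$ gives
$$L\ge(d-k)\exp\Big(-\frac{2\,\mathbb E_\nu[\omega X]}{d-k}\Big)\ge(d-k)e^{-C(1+t)}.$$
Donsker–Varadhan applied to $|z|^2/4$ gives $S\le2d+4K\le d(2+4t)$. Since $t>1/(2C_1)$, these two estimates imply (9).

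*Consequences.* The bound on the difference of variances follows from (1). Put $\bar\beta=\sup_s\beta(s)\le1$. Then
$$\operatorname{Var}(g_2)\le\bar\beta\,\mathbb E|g_1|^2-|\mathbb Eg_1|^2\le\bar\beta\operatorname{Var}(g_1).\qquad∎$$

### B.4 Upper Bounds in Theorem 4.4

The upper bound in part 1 is Theorem 4.3 with $H=K=0$. For part 2 we need two lemmas. Let $z,z'$ be independent standard Gaussian vectors with density $\gamma_d$, and put $z_\alpha=z\cos\alpha+z'\sin\alpha$. The first lemma is a form of the surface area bound of Kane (2011).

**Lemma B.4.** *If $P$ is a real polynomial of degree at most $D$, then for all $y$ and $z_0$,*
$$\int_{\{P=y,\,\nabla P\ne0\}}\gamma_d(z-z_0)\le D.$$

*Proof.* Translate so that $z_0=0$, and call the integral $A(y)$. The vectors $z_\alpha$ and $\partial_\alpha z_\alpha$ are independent standard Gaussians. For a bounded interval $J$, the coarea formula gives
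$$\sqrt{2/\pi}\int_JA(y)\,dy=\frac1{2\pi}\,\mathbb E\int_0^{2\pi}\mathbf 1\{P(z_\alpha)\in J\}\,|\partial_\alpha P(z_\alpha)|\,d\alpha\le\frac{D|J|}\pi.$$
The inequality holds because a nonconstant trigonometric polynomial of degree at most $D$ takes each value at most $2D$ times per period. Thus $A\le D$ almost everywhere. By the implicit function theorem $A$ is lower semicontinuous, so the bound holds everywhere. ∎

**Lemma B.5.** *Let $g$ be a trigonometric polynomial of degree at most $D$, and let $0<\tau\le1$ and $L>0$. For $\alpha$ uniform on $[0,2\pi]$,*
$$\mathbb P\Big(\sup_{[\alpha,\alpha+\tau]}|g|>e^L|g(\alpha)|\Big)\le CD\tau/L.$$

*Proof.* Assume $g\not\equiv0$. Up to a constant factor, $|g(\alpha)|=\prod_{j=1}^p|e^{i\alpha}-w_j|$ with $p\le2D$. Reflecting roots in the unit circle, we may take $|w_j|\le1$. Put
$$R=1+\tau,\qquad U(\zeta)=\sum_j\log|\zeta-w_j|,\qquad\Psi(\zeta)=\sum_j\frac\zeta{\zeta-w_j}.$$
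The function $\Delta(\alpha)=U(Re^{i\alpha})-U(e^{i\alpha})$ is nonnegative and has mean $p\log R\le2D\tau$.

The identity
$$\operatorname{Re}\frac\zeta{\zeta-w}=\frac12+\frac{|\zeta|^2-|w|^2}{2|\zeta-w|^2}$$
shows that $\operatorname{Re}\Psi\ge0$ outside the unit disc. On $\zeta=Re^{i\alpha}$ it also gives
$$|\partial_\alpha\Psi|\le R\sum_j|\zeta-w_j|^{-2}\le2|\Psi|/\tau.$$
So $|\Psi|$ grows by at most a factor $e^2$ over an angle $\tau$. Since $|\partial_\alpha U|\le|\Psi|$ on this circle and $\Delta\ge0$,
$$\sup_{0\le s\le\tau}\log\frac{|g(\alpha+s)|}{|g(\alpha)|}\le\Delta(\alpha)+e^2\tau|\Psi(Re^{i\alpha})|.$$
Markov's inequality gives $\mathbb P(\Delta>L/2)\le4D\tau/L$.

For the other term we use Kolmogorov's weak-type argument. For $A>0$, the function $\operatorname{Re}(\Psi/(\Psi+A))$ is nonnegative and harmonic outside the disc. It equals $p/(p+A)$ at infinity, and is at least $1/2$ where $|\Psi|\ge A$. Hence $\mathbb P(|\Psi(Re^{i\alpha})|\ge A)\le4D/A$. Take $A=L/(2e^2\tau)$. ∎

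*Proof of the upper bound in part 2.* Let $T$ be a function of $Y=P(z)$, where we may assume that $P$ is nonconstant. Write $h/|h|=v(Y)$ as in Appendix B.3. For $w\ge2$ and $t=wD^{1/3}$, we show that
$$\mathbb P(\langle v(Y),z\rangle\ge t)\le Cw^{-5/2}.\tag{10}$$
Integrating (10) gives $\mathbb E|h|^2\le\mathbb E\langle v(Y),z\rangle_+^2\le CD^{2/3}$, which proves the bound on $\mathcal I_2$.

Put $L=t^2/10$, $\tau=\sqrt w/t\le1$ and $N=\lceil e^L\rceil$. The law of $Y$ has no atoms, so there are points $y_1<\dots<y_{N-1}$ dividing it into $N$ intervals of equal mass. Let $g(\alpha)=\partial_\alpha P(z_\alpha)$ and $\lambda=(\mathbb E|\nabla P(z)|^{1/D})^D$. We discard four events.

1. $P(z)$ and $P(z_\tau)$ lie in the same interval. By Proposition A.2, this has probability at most $N^{-\tan^2(\tau/2)}\le e^{-w/40}$.
2. $\sup_{[0,\tau]}|g|>e^L|g(0)|$. By stationarity in $\alpha$ and Lemma B.5, this has probability at most $CD\tau/L\le Cw^{-5/2}$.
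3. $|g(0)|=|\langle\nabla P(z),z'\rangle|>t|\nabla P(z)|$. This has probability at most $2e^{-t^2/2}$.
4. $|\nabla P(z)|\notin[w^{-3D}\lambda,w^{3D}\lambda]$. By Proposition A.1 and Markov's inequality, this has probability at most $Cw^{-3}$.

Outside these events, some $y_j$ lies between $P(z)$ and $P(z_\tau)$, so $|Y-y_j|\le te^L|\nabla P(z)|$. Cover the range in item 4 by at most $CD\log w$ intervals $[\eta,2\eta]$. It remains to bound, for each $j$ and $\eta$, the probability that
$$\langle v(Y),z\rangle\ge t,\qquad|Y-y_j|\le2te^L\eta,\qquad|\nabla P(z)|\ge\eta.$$
If $\langle v(y),z\rangle\ge t$, then $\gamma_d(z)\le e^{-t^2/2}\gamma_d(z-tv(y))$. By the coarea formula and Lemma B.4, the probability is at most $\eta^{-1}\cdot4te^L\eta\cdot De^{-t^2/2}$.

Sum over $j$ and $\eta$. Using $D\le t^3$ and $w\le t$, the total is at most
$$CD^2t(\log w)\,e^{-3t^2/10}\le Ct^8e^{-3t^2/10}\le Cw^{-3}.$$
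This proves (10). ∎

### B.5 Lower Bounds in Theorem 4.4

The construction combines Shannon's random coding with the standard Chebyshev and binomial amplification polynomials.

**Lemma B.6.** *There are absolute constants $n_0,C_2$ such that, for each $n\ge n_0$, some real polynomial $P$ of degree at most $C_2n^{3/2}$ satisfies $\mathbb E|\mathbb E[x\mid P(x)]|^2\ge cn$ for $x\sim\mathcal N(0,I_n)$.*

*Proof. Step 1: a random code.* A coordinate $S$ of a uniform unit vector has density $f(s)\propto(1-s^2)^{(n-3)/2}$. Put $p=\mathbb P(S>1/2)$. For large $n$ we have $e^{-Cn}\le p\le1/4$. From $(\log f)'=-(n-3)s/(1-s^2)$ we get
$$p\le Cf(1/2)/n,\qquad f\ge cf(1/2)\ \text{ on }[1/2,\,1/2+6/n].\tag{11}$$
Let $N=\lfloor1/(2p)\rfloor$, and draw independent uniform unit vectors $u_1,\dots,u_N$. With $r=|x|/\sqrt n$, define the quadratic polynomials
$$\xi_j(x)=\frac{\langle x,u_j\rangle}{\sqrt n}-\frac{1+r^2}4.$$
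Since $\mathbb E(r-1)^2\le\mathbb E(r^2-1)^2=2/n$, we have $|r-1|\le2/\sqrt n$ with probability at least $1/2$. Fix such an $x$. Then
$$\Big\langle\frac x{|x|},u_j\Big\rangle=\frac12+\frac{(r-1)^2}{4r}+\frac{\xi_j}r.$$
So $\xi_j>0$ has probability at most $p$. The event $\xi_j\in[1/n,2/n]$ corresponds to a subinterval of $[1/2,1/2+6/n]$ of length at least $2/(3n)$. By (11), it has probability at least $cp$. Also $\xi_j\ge-4$ whenever $r\le2$.

Let $\mathcal A$ be the event that one $\xi_j$ lies in $[1/n,2/n]$ and all the others lie in $[-4,0]$. We have shown that
$$\mathbb P(\mathcal A)\ge\tfrac12\,N\cdot cp\,(1-Np)\ge c.$$

*Step 2: a detector.* Let $T_J$ be the Chebyshev polynomial of degree $J=\lceil\sqrt n\rceil$. For $s\ge0$,
$$1+J^2s\le T_J(1+s)\le\cosh(J\sqrt{2s}).$$
Hence $B(\xi)=(1+T_J(1+\xi/2))/10$ maps $[-4,0]$ into $[0,1/5]$, and maps $[1/n,2/n]$ into $[1/4,1]$. Define the polynomial
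$$F=\sum_{9L/40\le i\le L}\binom LiB^i(1-B)^{L-i},$$
and put $\delta=e^{-L/800}$. By Hoeffding's inequality, $|F|\le\delta$ on $[-4,0]$ and $|F-1|\le\delta$ on $[1/n,2/n]$. Choose the integer $L\le Cn$ so that $4N^2\delta\le e^{-n}$.

*Step 3: labels.* Draw $y_1,\dots,y_N$ independently and uniformly from $[0,1]$, and set
$$P(x)=\sum_jy_jF(\xi_j(x)).$$
Its degree is at most $2LJ\le C_2n^{3/2}$. Let $v(y)=u_j$ for the least $j$ with $|y-y_j|\le N\delta$, and let $v(y)=0$ if there is none. On $\mathcal A$ we have $v(P(x))\ne0$.

Let $\mathcal B$ be the event that $r>2$, or that some $j$ satisfies both $|P(x)-y_j|\le N\delta$ and $F(\xi_j)\le1/2$. When $F(\xi_j)\le1/2$, the quantity $P(x)-y_j$ is affine in $y_j$, with slope at least $1/2$ in absolute value. Together with (2), this gives
$$\mathbb P(\mathcal B)\le e^{-n/2}+4N^2\delta\le2e^{-n/2}.$$
Off $\mathcal B$, if $v$ selects the index $j$, then $F(\xi_j)>1/2$. This forces $\xi_j>0$, and so $\langle x,u_j\rangle\ge\sqrt n/4$. For large $n$, therefore,
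$$\mathbb E\langle v(P(x)),x\rangle\ge\big(\mathbb P(\mathcal A)-\mathbb P(\mathcal B)\big)\frac{\sqrt n}4-\sqrt{n\,\mathbb P(\mathcal B)}\ge c\sqrt n.$$
Fix vectors and labels for which the expectation over $x$ is at least $c\sqrt n$. Since $|v|\le1$, Cauchy–Schwarz completes the proof. ∎

To obtain the lower bounds in Theorem 4.4, take $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates of $z$. Put
$$n=\min\{\lfloor d/k\rfloor,\lfloor(D/C_2)^{2/3}\rfloor\}.$$
If $n\ge n_0$, apply Lemma B.6 in each block. Otherwise output one coordinate from each block. The blocks are independent, so their contributions to $\mathbb E|h|^2$ add. In both cases $\mathbb E|h|^2\ge c\min\{d,kD^{2/3}\}$. ∎

### B.6 Proof of Proposition 3.1

Rescale so that $\sigma=1$, and put $\alpha=\langle\theta,b\rangle$. Given $b$, the radius $r=|a|$ has density $r^{d-1}e^{\alpha r-r^2/2}/Z(\alpha)$ on $(0,\infty)$, where $Z$ is the normalizing constant. The density of $b$ on the sphere is proportional to $Z(\alpha)$.

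Let $c_j=(\log Z)^{(j)}$ be the conditional cumulants of $r$. By (1), the variance ratio equals $1-\mathbb Ec_2(\alpha)/d$.

The Brascamp–Lieb (1976) inequality bounds the variance of a density $e^{-V}$ with $V''>0$ by $\mathbb E[1/V'']$. Here it gives $c_2<1$, which is the lower bound. As $\alpha\to\infty$, the variable $r-\alpha$ converges to $\mathcal N(0,1)$ with all moments. As $|\theta|\to\infty$, we have $\alpha\to\infty$ in probability. Bounded convergence gives the stated limit.

It remains to prove $\mathbb Ec_2(\alpha)\ge c_2(0)=d-(\mathbb E\chi_d)^2$. Integration by parts gives $c_1(c_1-\alpha)=d-c_2>0$. Differentiating three times,
$$\begin{aligned}c_3&=c_1(1-c_2)-(c_1-\alpha)c_2,\\ c_4&=2c_2(1-c_2)+(\alpha-2c_1)c_3,\\ c_5&=(3-6c_2)c_3+(\alpha-2c_1)c_4.\end{aligned}$$
Put $G=c_1c_3+c_4$, so that $(Zc_3)'=ZG$. Since $c_3\le c_1(1-c_2)$,
$$G=2c_2(1-c_2)-(c_1-\alpha)c_3\ge(1-c_2)(3c_2-d).\tag{12}$$
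As $\alpha\to-\infty$, the variable $|\alpha|r$ converges with all moments to a Gamma variable. So $c_3$ and $G$ are positive for all sufficiently negative $\alpha$.

Suppose that $G$ has a first zero. Up to that point $Zc_3$ increases, so $c_3>0$ there. By (12), $3c_2\le d$ there. Substituting $c_4=-c_1c_3$ gives
$$G'=(3-5c_2)c_3+(\alpha-c_1)c_4=(d+3-6c_2)c_3>0,$$
which is impossible at a first zero. Hence $Zc_3$ is positive and increasing on $\mathbb R$, and $c_2$ is increasing.

Finally, let $F=Z\cdot(c_2-c_2(0))$. Then $F'=Zc_1(c_2-c_2(0))+Zc_3$, so $F'(\alpha)\ge F'(-\alpha)$ for $\alpha\ge0$. Since $F(0)=0$, we get $F(\alpha)+F(-\alpha)\ge0$. Integrating $F(\langle\theta,b\rangle)$ over the sphere and pairing $b$ with $-b$ yields $\mathbb Ec_2(\alpha)\ge c_2(0)$, with equality at $\theta=0$. ∎
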